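# On the shrinking projection method with projections accurate only up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shrinking projection method for cutter type mappings when each projection is replaced by an arbitrary feasible point at most $\kappa$ times as far from the anchor as the nearest one. The factor $\kappa\ge1$ is known, but it may be large and does not tend to $1$. With the usual fixed anchor, the residual need not tend to zero. We prove that, in a Hilbert space, taking an explicit weighted mean of the earlier iterates as the anchor makes the least of the first $N$ residuals $O(N^{-\alpha})$, where $\alpha=\frac1\pi\arcsin\frac1\kappa$. In infinite dimensions, no deterministic rule that computes the anchor from the iterates alone has a better worst-case order.

For a cutter mapping $T$ of type (P) on a smooth superreflexive space, with $I-T$ strongly closed at zero, a restarted rule gives strong convergence to a fixed point for every $\kappa$, with a polynomial bound for the least residual. The convergence survives further additive errors that tend to zero without being summable. For anchors in the affine hull of the iterates, uniform rates for every $\kappa$ are possible only in superreflexive spaces.

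**Mathematics Subject Classification:** 47H09; 47J25; 46B15

**Keywords:** Shrinking projection method; Cutter type mapping; Relative error; Optimal rate; Superreflexive space; Maximal monotone operator

## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi and Kubota [25] seeks a fixed point of a mapping $T$ by projecting one point $u$, the *anchor*, onto a decreasing sequence of convex sets $C_n$. It converges strongly under weak hypotheses (see also [2]). However, each step adds a constraint, so the projections become harder to compute. Kimura [16] found that they may be computed with nonsummable errors, and this was developed in [9, 10]. For nonsummable errors in proximal algorithms, see [18].

Ibaraki and Saejung [11] treated cutter type mappings in uniformly convex spaces, accepting any $x_n\in C_n$ with $\|x_n-u\|^2\le d(u,C_n)^2+\varepsilon_n$. They obtain strong convergence when $\varepsilon_n\to0$, and otherwise a positive bound for the limit superior of the *residual* $\|x_n-Tx_n\|$. To reach a fixed point in this way, ever larger subproblems must still be solved with ever higher relative accuracy. We show that this is unnecessary, and we determine what a fixed relative accuracy costs.

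Throughout, $E$ is a real Banach space and $B(b,r)$ is a closed ball. Convex and affine hulls are denoted by $\operatorname{co}$ and $\operatorname{aff}$. When $E$ is smooth, $J$ is its normalized duality mapping and $V(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

### 1.1 Cutter type mappings

Let $E$ be smooth and let $T:C\to E$ have a nonempty fixed point set $\operatorname{Fix}(T)$. Following [11, 17], $T$ is a *cutter mapping* of the indicated type if, for all $x\in C$ and $z\in\operatorname{Fix}(T)$,

- *type (P):* $\langle Tx-z,J(x-Tx)\rangle\ge0$;
- *type (Q):* $\langle Tx-z,Jx-JTx\rangle\ge0$;
- *type (R):* $\langle x-Tx,JTx-Jz\rangle\ge0$.

The three types agree in a Hilbert space. We call $I-T$ *strongly closed at zero* if $x_n\to p\in C$ and $Tx_n\to p$ imply $Tp=p$. For type (P), the *cut at* $x$ is the closed convex set
$$\Gamma(x):=\{z\in E:\langle Tx-z,J(x-Tx)\rangle\ge0\}\supset\operatorname{Fix}(T).$$

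**Lemma 1** *If $z\in\Gamma(x)$, then $\|x-Tx\|\le\|x-z\|$.*

*Proof* We have $\|x-Tx\|^2\le\langle x-z,J(x-Tx)\rangle\le\|x-z\|\,\|x-Tx\|$. □

### 1.2 Approximate projections and anchor rules

Fix $\kappa\ge1$ and put $x_0:=u$. At step $n\ge1$ we choose an anchor $y_n$, and a solver returns any point satisfying
$$x_n\in C_n,\qquad\|x_n-y_n\|\le\kappa\,d(y_n,C_n)+\delta_n.\tag{1}$$
Here $\{\delta_n\}$ is bounded and nonnegative, and $\delta_0:=\limsup_n\delta_n$. For a cutter mapping of type (P) on a closed convex set $C$, the sets are
$$C_1:=C,\qquad C_{n+1}:=C_n\cap\Gamma(x_n).\tag{2}$$

Condition (1) is weak even when $\delta_n=0$. It allows a nearest point for any norm $\|\cdot\|_n$ with $\|\cdot\|\le\|\cdot\|_n\le\kappa\|\cdot\|$, and this norm may change at every step. It also allows the value of any $L$-Lipschitz retraction onto $C_n$, with $\kappa=1+L$.

An *anchor rule* gives $y_n\in E$ as a function of $x_0,\dots,x_{n-1}$. Every rule constructed below takes its values in $\operatorname{co}\{x_0,\dots,x_{n-1}\}$. The classical rule $y_n=u$ fails for every $\kappa>1$.

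**Example 2** Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$. Take $C=e_0^\perp$, $T=0$ and $y_n=u=e_0$. The points $x_n=\sqrt{\kappa^2-1}\,e_n$ satisfy (1) and (2) with $\delta_n=0$, because $d(u,C_n)=1$ and $\|x_n-u\|=\kappa$. Every residual equals $\sqrt{\kappa^2-1}$.

### 1.3 Results and related work

Put
$$\alpha(\kappa):=\frac1\pi\arcsin\frac1\kappa .$$
Our central result is that, in an infinite-dimensional Hilbert space and with $\delta_n=0$, the best worst-case order of $\min_{n\le N}\|x_n-Tx_n\|$ over all anchor rules is exactly $N^{-\alpha(\kappa)}$ (Theorems 11 and 16). Thus the order is $N^{-1/2}$ for exact projections, $N^{-1/4}$ for $\kappa=\sqrt2$, and $N^{-1/6}$ for $\kappa=2$. In smooth infinite-dimensional UMD spaces, such as $L_p(0,1)$ with $1<p<\infty$, the best exponent is of order $1/\kappa$ as $\kappa\to\infty$. Theorem 12 gives strong convergence for every $\kappa$ in smooth superreflexive spaces when $I-T$ is strongly closed at zero.

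The linear prototype of these estimates is the theorem of Gurariĭ and Gurariĭ [7] and James [13] on power estimates for basic sequences. For Hilbert spaces, see also McCarthy and Schwartz [20]. There the analogue of (1) is assumed for *all* anchors in the affine hull of the earlier points. An algorithm has it for only one anchor, chosen before $x_n$ is known.

Several of our tools are known. The comparison of a fractional power with its adjoint goes back to Kato [15]. Summing quadratic constraints with exponential weights is standard in control theory and is applied to algorithms in [19]. The lower bound uses the weighted trigonometric system of Babenko [1] and the argument of Helson and Szegő [8]. Lemma 8 is a form of James's result on finite trees [12], and a similar use of dyadic windows for prediction appears in [4].

## 2 Preliminaries

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive.

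**Lemma 3** ([6, 26]) *A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. For a uniformly convex norm, there is a strictly increasing function $g:[0,2]\to[0,\infty)$ with $g(0)=0$ such that*
$$\Bigl\|\frac{x+y}2\Bigr\|^2\le\frac{\|x\|^2+\|y\|^2}2-\frac14g(\|x-y\|)\qquad(x,y\in B(0,1)).$$

**Lemma 4** ([14]) *In a smooth and uniformly convex space, $V(p,w_n)\to0$ implies $w_n\to p$.*

Let $S$ be the shift $(SX)_n:=X_{n-1}$ on $\ell_2(\mathbb Z;E)$, and put
$$\mathcal H_\rho:=\sum_{k\ge1}\frac{\rho^k}{k}(S^k-S^{-k})\qquad(0<\rho<1).$$
The next lemma is the only property of UMD spaces that we need.

**Lemma 5** *If $E$ is a UMD space, there is $\beta_E\ge1$ such that $\|\mathcal H_\rho\|\le\beta_E$ for all $\rho\in(0,1)$.*

*Proof* Convolution with $(1/k)_{k\ne0}$ is bounded on $\ell_2(\mathbb Z;E)$ and on its complexification [3]. Conjugation by the isometry $(X_n)\mapsto(e^{int}X_n)$ changes the kernel to $e^{ikt}/k$. Averaging in $t$ against the Poisson kernel gives $\rho^{|k|}/k$. □

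We call nonzero vectors $\xi_1,\dots,\xi_m$ *$\kappa$-basic* if
$$\Bigl\|\sum_{k\le n}b_k\xi_k\Bigr\|\le\kappa\Bigl\|\sum_{k\le m}b_k\xi_k\Bigr\|\qquad(n\le m,\ b_k\in\mathbb R).\tag{3}$$

**Lemma 6** *If $E$ is not superreflexive, there are $\kappa\ge1$ and $c>0$ such that, for every $m$, $E$ contains $\kappa$-basic vectors $\xi_1,\dots,\xi_m$ with $\min_k\|\xi_k\|\ge c\|\xi_1+\dots+\xi_m\|$.*

*Proof* Some nonreflexive space is finitely representable in $E$. By Singer [23] and Pełczyński [22], every nonreflexive space contains a basic sequence that is bounded away from zero and has bounded partial sums. Embed the span of its first $m$ terms in $E$ with distortion at most $2$. □

## 3 Main results

Sections 3.1 and 3.2 concern arbitrary decreasing convex sets. The three types of cutter mappings are treated afterwards.

### 3.1 Two key inequalities for weighted means

An *averaging rule* $\mu$ assigns to each finite list of points an element of its convex hull. A list $(p_0,\dots,p_N)$ is a *$(\mu,\varepsilon)$-chain with target $z$* if, with $y_n:=\mu(p_0,\dots,p_{n-1})$,
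$$\|p_n-y_n\|\le\kappa\,d\bigl(y_n,\operatorname{co}\{p_n,\dots,p_N,z\}\bigr)+\varepsilon\qquad(1\le n\le N).\tag{4}$$
For such a chain, $\|p_n-z\|\le(\kappa+1)\|y_n-z\|+\varepsilon$. Hence, by induction,
$$\|p_n-z\|\le(\kappa+2)^nr\qquad\text{if }\|p_0-z\|\le r\text{ and }\varepsilon\le r.\tag{5}$$

For $0<\alpha<1$, define weights $a_k$ by $1-(1-s)^\alpha=\sum_{k\ge1}a_ks^k$, that is,
$$a_1=\alpha,\qquad a_{k+1}=\frac{k-\alpha}{k+1}\,a_k.$$
They are positive and their sum is $1$. The *binomial rule* is
$$\mu_\alpha(p_0,\dots,p_{n-1}):=p_0+\sum_{k=1}^{n-1}a_k(p_{n-k}-p_0).$$
In the next proof we compare this mean of the past with a mirror-image mean of the future, which is feasible.

**Lemma 7** *Suppose that either*

(a) *$E$ is a Hilbert space and $\alpha=\alpha(\kappa)$, or*

(b) *$E$ is a UMD space and $\alpha=1/(3\kappa\beta_E)$.*

*Then every $(\mu_\alpha,0)$-chain $(p_0,\dots,p_N)$ with target $z$ satisfies*
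$$\sum_{n=1}^N\|p_n-p_{n-1}\|^2\le\frac{56}{\alpha^2}\,N^{1-2\alpha}\|z-p_0\|^2.$$

*Proof* We may assume that $p_0=0$. Put $p_n:=0$ for $n<0$ and $p_n:=z$ for $n>N$. Let $h:=1/(2N)$ and $\rho:=\sqrt{1-h}$. Define elements of $\ell_2(\mathbb Z;E)$ by
$$X_n:=\rho^np_n,\qquad G_n:=h^\alpha\rho^{|n|}z,$$
$$U:=(I-\rho S)^\alpha X,\qquad W:=G-(I-\rho S^{-1})^\alpha X.$$
For $1\le n\le N$ we have $U_n=\rho^n(p_n-y_n)$. For $n\ge1$ we have $W_n=\rho^n(z_n-p_n)$, where
$$z_n:=h^\alpha z+\sum_{k\ge1}a_k\rho^{2k}p_{n+k}.$$
Since $\sum_ka_k\rho^{2k}=1-h^\alpha$, the point $z_n$ is a convex combination of $z$ and the points after $p_n$. Applying (4) to the point $p_n+\tau(z_n-p_n)$ gives
$$\|U_n\|\le\kappa\|U_n+\tau W_n\|\qquad(0\le\tau\le1)\tag{6}$$
for $1\le n\le N$. Moreover, $U_n=0$ for $n\le0$ and $W_n=0$ for $n>N$. Thus (6) holds for all $n\in\mathbb Z$.

It suffices to show that
$$\|(I-\rho S)X\|^2\le14\,\alpha^{-2}h^{2\alpha-1}\|z\|^2.\tag{7}$$
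Indeed, the left side equals $\sum_n\rho^{2n}\|p_n-p_{n-1}\|^2$, while $\rho^{2n}\ge1/2$ for $n\le N$ and $h^{2\alpha-1}\le2N^{1-2\alpha}$.

(a) Put $c:=\cos\pi\alpha$ and $\sigma:=\sin\pi\alpha=1/\kappa$. Squaring (6) gives
$$c^2\|U_n\|^2+2\tau\langle U_n,W_n\rangle+\tau^2\|W_n\|^2\ge0.$$
Divide by $\tau$. Take $\tau=c$ if $c>0$, and let $\tau\downarrow0$ if $c=0$. In both cases,
$$c\|U_n\|^2+2\langle U_n,W_n\rangle+c\|W_n\|^2\ge0.\tag{8}$$

Let $\widehat X(t):=\sum_nX_ne^{int}$ in the complexification of $E$. All integrals below are taken with respect to $dt/2\pi$ on $[-\pi,\pi]$. Write
$$1-\rho e^{it}=Re^{i\psi}\quad(|\psi|<\pi/2),\qquad\Phi:=R^\alpha e^{i\alpha\psi},\qquad P:=h/R^2.$$
Here $P$ is the Poisson kernel, so $\int P=1$. We have
$$\widehat U=\Phi\widehat X,\qquad\widehat W=h^\alpha Pz-\overline\Phi\,\widehat X.$$
Put $m:=\cos(2\alpha\psi)-c$, which is positive. Summing (8) over $n$ and using Parseval's identity, we obtain
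$$2\int mR^{2\alpha}\|\widehat X\|^2\le2h^\alpha\int P\operatorname{Re}\bigl\langle(\Phi-c\overline\Phi)\widehat X,z\bigr\rangle+c\,h^{2\alpha}\|z\|^2\int P^2.$$
Now
$$|\Phi-c\overline\Phi|^2=R^{2\alpha}\bigl(1-2c\cos(2\alpha\psi)+c^2\bigr)\le\sigma^2R^{2\alpha}.$$
Hence the first term on the right is at most $\int mR^{2\alpha}\|\widehat X\|^2+h^{2\alpha}\|z\|^2\int\sigma^2P^2/m$. It follows that
$$\int mR^{2\alpha}\|\widehat X\|^2\le h^{2\alpha}\|z\|^2\int P^2\Bigl(\frac{\sigma^2}m+c\Bigr).\tag{9}$$

To estimate $m$, note that $2\alpha\le1$ and that the sine is concave on $[0,\pi/2]$. Therefore
$$m=2\sin\Bigl(2\alpha\Bigl(\frac\pi4+\frac\psi2\Bigr)\Bigr)\sin\Bigl(2\alpha\Bigl(\frac\pi4-\frac\psi2\Bigr)\Bigr)\ge4\alpha^2\cos\psi.$$
Also
$$\cos\psi=\frac{1-\rho\cos t}R=\frac{R^2+h}{2R},\qquad\frac h2\le R\le2.$$
On the left of (9), these give $mR^{2\alpha}\ge2\alpha^2R^{1+2\alpha}\ge\alpha^2R^2$. On the right, since $\sigma\le\pi\alpha$, they give
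$$P^2\Bigl(\frac{\sigma^2}m+c\Bigr)\le\frac{(\pi^2/4+1)P^2}{\cos\psi}\le\frac{7RP^2}h=\frac{7P}R\le\frac{14P}h.$$
As $\|(I-\rho S)X\|^2=\int R^2\|\widehat X\|^2$, inequality (7) follows.

(b) From $(I-\rho S^{\pm1})^\alpha=\exp\bigl(-\alpha\sum_k\rho^kS^{\pm k}/k\bigr)$ we get $W=G-\exp(\alpha\mathcal H_\rho)U$. By (6) with $\tau=1$ and Lemma 5,
$$\|U\|\le\kappa\bigl(e^{1/(3\kappa)}-1\bigr)\|U\|+\kappa\|G\|\le\tfrac12\|U\|+\kappa\|G\|.$$
The binomial series gives $\|(I-\rho S)^{1-\alpha}\|\le2$. Consequently,
$$\|(I-\rho S)X\|^2\le4\|U\|^2\le16\kappa^2\|G\|^2\le32\kappa^2h^{2\alpha-1}\|z\|^2.$$
This implies (7), because $\kappa\le1/(3\alpha)$. □

For a positive integer $k$, let $\ell(k)$ be the largest power of $2$ dividing $k$. Given points $w_1,w_2,\dots$, put
$$w_k^-:=\frac1{\ell(k)}\sum_{i=k-\ell(k)+1}^kw_i,\qquad w_k^+:=\frac1{\ell(k)}\sum_{i=k+1}^{k+\ell(k)}w_i.$$

**Lemma 8** *Suppose that $E$ is superreflexive and $\varepsilon>0$. There is $m$ such that, whenever $w_1,\dots,w_{2^m}$ lie in a ball of radius $r$, some $k<2^m$ satisfies $\|w_k^--w_k^+\|\le\varepsilon r$.*

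*Proof* The assertion is invariant under renorming. We may therefore assume that the norm is uniformly convex, the ball is $B(0,1)$, and $\varepsilon<2$. Let $s_j$ be the average, over the dyadic blocks of length $2^j$, of the squared norm of the mean of the block. The means of the two halves of any block form a pair $w_k^\pm$. If all these pairs are more than $\varepsilon$ apart, Lemma 3 gives $s_j\le s_{j-1}-g(\varepsilon)/4$. Since $s_0\le1$ and $s_m\ge0$, this is impossible for $m>4/g(\varepsilon)$. □

### 3.2 A restarted anchor rule

An averaging rule $\mu$ is *$(N,\theta)$-effective* if there is $\eta\in(0,1]$ with the following property. For every $r>0$, every $(\mu,\eta r)$-chain $(p_0,\dots,p_N)$ with target in $B(p_0,r)$ has a step with $\|p_n-p_{n-1}\|\le\theta r$.

**Lemma 9**

(a) *In a superreflexive space, for every $\theta\in(0,1)$ there are $N$ and an $(N,\theta)$-effective rule.*

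(b) *In a Hilbert space, with $\alpha=\alpha(\kappa)$, the rule $\mu_\alpha$ is $(N,8\alpha^{-1}N^{-\alpha})$-effective for every $N$.*

*Proof* (a) Put $\eta:=\theta/4$ and $\varepsilon:=\theta/(4\kappa(\kappa+1))$. Take $m$ from Lemma 8 and let $N:=3\cdot2^m$. Writing $w_k:=p_{3k-2}$, define the rule by
$$y_{3k-2}:=p_0,\qquad y_{3k-1}:=y_{3k}:=w_k^-.$$
Consider a $(\mu,\eta r)$-chain with target in $B(p_0,r)$. By (4), every $w_k$ lies in $B(p_0,(\kappa+1)r)$. Choose $k<2^m$ with $\|w_k^--w_k^+\|\le\varepsilon(\kappa+1)r$. Since $w_k^+\in\operatorname{co}\{p_{3k+1},\dots,p_N\}$, condition (4) places both $p_{3k-1}$ and $p_{3k}$ within $\theta r/2$ of $w_k^-$.

(b) Suppose not. After a translation, a dilation and an isometry, we obtain for each $j$ a $(\mu_\alpha,1/j)$-chain in $\mathbb R^{N+1}$ with $p_0=0$ and $\|z\|\le1$, all of whose steps exceed $8\alpha^{-1}N^{-\alpha}$. These chains are bounded by (5). A subsequence converges, together with its targets, to a $(\mu_\alpha,0)$-chain that contradicts Lemma 7. □

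Fix an $(N,\theta)$-effective rule $\mu$ with $\theta\le1/(2\kappa+2)$, and put $K:=2(\kappa+2)^{N+1}$. We define a recursive procedure.

**Run$(b,r)$.** Start with the list $L=(b)$, and repeat the following, where $p$ denotes the last entry of $L$.

1. Make one step (1) with the anchor $\mu(L)$, and call the result $x$. This is an *own step* of the call.
2. If $\|x-p\|>\theta r$, append $x$ to $L$. Otherwise start the *child* call Run$(p,\theta r)$ and wait until it ends.

After each step, and before any new call starts, all active calls are tested. The call Run$(b,r)$ *fails* if its list has reached $N+1$ entries, or if the new iterate lies outside $B(b,Kr)$. The second test applies also to iterates produced by its descendants. A call that fails ends at once, together with its descendants. Calls end in no other way.

Given $r_0>0$, the *restarted rule* executes Run$(u,r_0)$, Run$(u,2r_0)$, Run$(u,4r_0)$, and so on, each after the preceding one has ended. The rule does not use $\{\delta_n\}$.

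**Theorem 10** *Suppose that $\{C_n\}$ is a decreasing sequence of closed convex sets with nonempty intersection $F$. Suppose that $\{x_n\}$ satisfies (1) with the anchors of the restarted rule. Then the following hold.*

(1) *$\lim_k\operatorname{diam}\{x_n:n\ge k\}\le2K\delta_0/(\eta\theta)$. In particular, if $\delta_0=0$, then $\{x_n\}$ converges strongly to a point of $F$.*

(2) *If $\delta_n=0$ for all $n$ and $N\theta^q<1$, then $\sum_{n\ge1}\|x_{n+1}-x_n\|^q<\infty$. If moreover $F$ meets $B(u,r_0)$, this sum is at most $4N(2Kr_0)^q/(1-N\theta^q)$.*

*Proof* We begin with the following claim.

*Claim.* If Run$(b,r)$ fails at step $n$, and $\delta_i\le\eta r$ for all steps $i$ made during this call, then $C_n\cap B(b,r)=\emptyset$.

Suppose that $z\in C_n\cap B(b,r)$. Since the sets decrease, the list $L$ after step $n$ is a $(\mu,\eta r)$-chain with target $z$. All its steps exceed $\theta r$, so it has at most $N$ entries. By (5), they lie in $B(z,\Lambda r)$, where $\Lambda:=(\kappa+2)^N$.

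If $n$ is an own step, then $y_n\in\operatorname{co}L$. Otherwise step $n$ occurs during a child Run$(p,\theta r)$ with $p\in L$. Then $y_n$ is a convex combination of $p$ and earlier iterates produced during that child. These lie in $B(p,K\theta r)$, because the child had not failed. In both cases $\|y_n-z\|\le(\Lambda+K\theta)r$. By (1),
$$\|x_n-b\|\le(\kappa+1)(\Lambda+K\theta)r+2r\le\Bigl((\kappa+1)\Lambda+2+\frac K2\Bigr)r\le Kr.$$
So the call does not fail at step $n$, and the claim is proved.

Suppose now that a child Run$(p,\theta r)$ ends while its parent continues. Then the child has failed. If the errors during the child were at most $\eta\theta r$, the claim shows that the next iterate lies outside $B(p,\theta r)$. In that case
$$\text{the next step appends an entry to the parent's list.}\tag{10}$$

(1) For large $k$, the ball $B(u,2^kr_0)$ meets $F$ and $\sup_n\delta_n\le\eta2^kr_0$. By the claim, one of the calls Run$(u,2^kr_0)$ never ends.

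Consider any endless call Run$(b,r)$ with $\eta\theta r>\delta_0$. It appends only finitely many entries. If all its children ended, it would therefore have infinitely many children. By (10), every sufficiently late child would be followed by a new entry, which is impossible. Thus it has an endless child.

It follows that there is an endless call with $r\le\delta_0/(\eta\theta)$ if $\delta_0>0$, and that there are endless calls with arbitrarily small $r$ if $\delta_0=0$. All iterates produced after the start of an endless call Run$(b,r)$ lie in $B(b,Kr)$. This gives the diameter bound. A limit of $\{x_n\}$ belongs to every $C_n$.

(2) Now (10) always applies. Hence each call has at most $N$ children and at most $2N$ own steps. Let the endless outermost call have radius $r$ and first step $n_0$. At most $N^j$ of the calls within it have radius $\theta^jr$.

Assign each $n\ge n_0$ to the innermost call that is active at step $n$ and has not ended after step $n+1$. If this call has radius $\theta^jr$, then $\|x_{n+1}-x_n\|\le2K\theta^jr$. Moreover, either $n$ is one of its own steps, or one of its children ends at step $n$ or $n+1$. So at most $4N$ indices are assigned to each call, and
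$$\sum_{n\ge n_0}\|x_{n+1}-x_n\|^q\le\sum_{j\ge0}4N\cdot N^j(2K\theta^jr)^q=\frac{4N(2Kr)^q}{1-N\theta^q}.$$
If $F$ meets $B(u,r_0)$, the claim gives $n_0=1$ and $r=r_0$. □

### 3.3 Cutter mappings of type (P)

**Theorem 11** *Suppose that $E$ is a Hilbert space and $\alpha=\alpha(\kappa)$, or that $E$ is a smooth UMD space and $\alpha=1/(3\kappa\beta_E)$. Let $C\subset E$ be closed and convex, let $T:C\to E$ be a cutter mapping of type (P), and let $u\in E$. Put $C_1:=C$ and, for $n\ge1$,*
$$\begin{aligned}
&y_n:=u+\sum_{k=1}^{n-1}a_k(x_{n-k}-u);\\
&x_n\in C_n\ \text{ with }\ \|x_n-y_n\|\le\kappa\,d(y_n,C_n);\\
&C_{n+1}:=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\}.
\end{aligned}$$
*Then, for every $N\ge1$,*
$$\min_{1\le n\le N}\|x_n-Tx_n\|\le\Bigl(\frac1N\sum_{n=1}^N\|x_n-Tx_n\|^2\Bigr)^{1/2}\le\frac{11}{\alpha}\,\frac{d(u,\operatorname{Fix}(T))}{N^\alpha}.$$

*Proof* Let $z\in\operatorname{Fix}(T)$. Since $C_n\supset\operatorname{co}\{x_n,\dots,x_{N+1},z\}$, the list $(u,x_1,\dots,x_{N+1})$ is a $(\mu_\alpha,0)$-chain with target $z$. Lemma 1 gives $\|x_n-Tx_n\|\le\|x_n-x_{n+1}\|$. By Lemma 7, the sum of the first $N$ squared residuals is at most $112\alpha^{-2}N^{1-2\alpha}\|z-u\|^2$. □

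**Theorem 12** *Suppose that $E$ is smooth and superreflexive, and let $\kappa\ge1$. There are a restarted rule and constants $q,M<\infty$ with the following properties. Let $C\subset E$ be closed and convex, let $T:C\to E$ be a cutter mapping of type (P), and let $\{x_n\}$ satisfy (1) and (2) with this rule, for any $u\in E$ and $r_0>0$.*

(1) *$\limsup_n\|x_n-Tx_n\|\le M\delta_0$.*

(2) *If $\delta_0=0$ and $I-T$ is strongly closed at zero, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

(3) *If $\delta_n=0$ for all $n$, then $\sum_n\|x_n-Tx_n\|^q<\infty$. This sum is at most $Mr_0^q$ when $r_0\ge d(u,\operatorname{Fix}(T))$.*

*In a Hilbert space, $q$ may be any prescribed number greater than $\pi/\arcsin(1/\kappa)$.*

*Proof* Take $\theta=1/(2\kappa+2)$, the rule of Lemma 9(a), and $q$ with $N\theta^q<1$. In a Hilbert space, given $q>1/\alpha(\kappa)$, use Lemma 9(b) instead. With $\theta=8\alpha^{-1}N^{-\alpha}$, both $\theta$ and $N\theta^q$ tend to zero as $N\to\infty$, so a large $N$ meets all requirements.

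The set $F=\bigcap_nC_n$ is closed and convex and contains $\operatorname{Fix}(T)$. By reflexivity, it meets $B(u,r_0)$ whenever $r_0\ge d(u,\operatorname{Fix}(T))$. Since $\|x_n-Tx_n\|\le\|x_n-x_{n+1}\|$, Theorem 10 gives (1) and (3). If $\delta_0=0$, it gives $x_n\to p\in C$ and $Tx_n\to p$, which proves (2). □

**Remark 13** Compared with [11, Theorem 14], Theorem 12 allows any factor $\kappa$ in place of $1$, and it replaces uniform convexity by superreflexivity. In exchange, the anchor moves, and the limit need not be the fixed point nearest to $u$.

Lemma 8 also applies when the errors are merely bounded. Let $E$ be smooth and superreflexive, and let $\{x_n\}$ be any bounded sequence with $x_n\in C_n$, where now $C_{n+1}:=C_n\cap\Gamma(x_n^-)$. Since $x_n^+\in C_{n+1}$, Lemma 1 gives $\|x_n^--Tx_n^-\|\le\|x_n^--x_n^+\|$. Applying Lemma 8 to successive dyadic blocks gives $\liminf_n\|x_n^--Tx_n^-\|=0$. This covers the error criterion of [11] with any bounded $\{\varepsilon_n\}$.

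### 3.4 Sharpness

**Lemma 14** *Suppose that $E$ is smooth and that $\xi_1,\dots,\xi_{N+1}$ are $\kappa$-basic. Put $x_n:=u+\xi_1+\dots+\xi_n$ for $n\le N+1$, and $x_n:=x_{N+1}$ afterwards. There is a cutter mapping $T$ of type (P) on $C:=\operatorname{co}\{x_1,\dots,x_{N+1}\}$ such that*

(a) *$\operatorname{Fix}(T)=\{x_{N+1}\}$, and $I-T$ is strongly closed at zero;*

(b) *$\|x_n-Tx_n\|\ge\|\xi_{n+1}\|/\kappa$ for $1\le n\le N$;*

(c) *(1) and (2) hold with $\delta_n=0$ for every choice of anchors $y_n\in\operatorname{aff}\{x_0,\dots,x_{n-1}\}$.*

*Proof* For $1\le n\le N$, let $Tx_n$ be a point of $A_n:=\operatorname{aff}\{x_{n+1},\dots,x_{N+1}\}$ nearest to $x_n$. For all other $x\in C$, put $Tx:=x_{N+1}$. The vector $Tx_n-x_n$ is $\xi_{n+1}$ plus a combination of later $\xi_k$. So (3) gives (b), and (a) follows.

By smoothness, the affine function $z\mapsto\langle Tx_n-z,J(x_n-Tx_n)\rangle$ vanishes on $A_n$. It is negative at $x_n$. Hence $T$ is a cutter mapping of type (P), and induction gives $C_n=\operatorname{co}\{x_n,\dots,x_{N+1}\}$ for $n\le N+1$. For $z\in C_n$,
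$$x_n-y_n\in\operatorname{span}\{\xi_k:k\le n\},\qquad z-x_n\in\operatorname{span}\{\xi_k:k>n\}.$$
Thus $\|x_n-y_n\|\le\kappa\|z-y_n\|$ by (3). For $n>N+1$, the set $C_n$ is the singleton $\{x_n\}$. □

**Lemma 15** *Let $\alpha=\alpha(\kappa)$. For every $m$, the Euclidean space $\mathbb R^m$ contains $\kappa$-basic vectors $\xi_1,\dots,\xi_m$ with $\|\xi_k\|\ge1$ and $\|\xi_1+\dots+\xi_m\|\le\sqrt{\pi/\alpha}\,m^\alpha$.*

*Proof* Put $\gamma:=1-2\alpha$ and $\omega(t):=|1-e^{it}|^\gamma$. Take $\xi_k:=e^{ikt}$ in $L_2(\omega\,dt/2\pi)$. The real span of $\xi_1,\dots,\xi_m$ is Euclidean. Since $\int\log\omega=0$, Jensen's inequality gives $\|\xi_k\|\ge1$.

Let $v$ be a combination of the $\xi_k$ with $k\le n$, and let $w$ be a combination of those with $k>n$. The polynomial $w\bar v$ has only positive frequencies, so $\int w\bar v\,(1-e^{it})^\gamma=0$. Write $(1-e^{it})^\gamma=\omega e^{i\gamma\psi}$ with $|\psi|\le\pi/2$, and put $\sigma:=\cos(\pi\gamma/2)=1/\kappa$. Then $|1-\sigma e^{i\gamma\psi}|^2\le1-\sigma^2$, and hence
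$$|\langle w,v\rangle|=\Bigl|\int w\bar v\,\omega\,(1-\sigma e^{i\gamma\psi})\Bigr|\le\sqrt{1-\sigma^2}\,\|v\|\,\|w\|.$$
It follows that $\|v+w\|\ge\sigma\|v\|$, which is (3). Finally,
$$\Bigl\|\sum_{k=1}^m\xi_k\Bigr\|^2\le\frac1\pi\int_0^\infty\min\Bigl(m,\frac\pi t\Bigr)^2t^\gamma\,dt=\frac{2\pi^\gamma m^{1-\gamma}}{1-\gamma^2}\le\frac\pi\alpha\,m^{2\alpha}.\qquad\square$$

By an *instance* we mean a compact convex set $C$ together with a cutter mapping $T:C\to E$ of type (P), such that $I-T$ is strongly closed at zero and $d(u,\operatorname{Fix}(T))=1$.

**Theorem 16** *Suppose that $E$ is smooth and infinite-dimensional, $u\in E$, and $\delta_n=0$ for all $n$.*

(1) *Suppose that $E$ is a Hilbert space or that $\kappa>1$, and let $\alpha=\alpha(\kappa)$. For every $N$ there are an instance and a sequence that satisfies (1) and (2) for all anchors $y_n\in\operatorname{aff}\{x_0,\dots,x_{n-1}\}$, with*
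$$\min_{1\le n\le N}\|x_n-Tx_n\|\ge\frac{\sqrt\alpha}{3\kappa}\,N^{-\alpha}.\tag{11}$$

(2) *Suppose that $E$ is a Hilbert space. For every $N$ and every anchor rule, with arbitrary values in $E$, some instance and some sequence satisfy (1), (2) and (11).*

(3) *Suppose that $E$ is not superreflexive. Then, for some $\kappa$, assertion (1) holds with the right side of (11) replaced by a positive constant independent of $N$.*

*Proof* (1) In a Hilbert space, apply Lemma 15 with $m=N+1$, and scale the vectors so that their sum has norm $1$. Then
$$\min_k\|\xi_k\|\ge\sqrt{\alpha/\pi}\,(N+1)^{-\alpha}>\tfrac13\sqrt\alpha\,N^{-\alpha},$$
and Lemma 14 gives (11).

In the other case, apply Lemma 15 with some $\kappa'\in(1,\kappa)$. By Dvoretzky's theorem [5], every finite-dimensional Euclidean space embeds in $E$ with distortion at most $\kappa/\kappa'$. The images are $\kappa$-basic. After the same scaling, the strict inequality above persists if $\kappa'$ is close enough to $\kappa$.

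(2) By the Gram–Schmidt process, the scaled vectors of (1) can be written as $\xi_n=\sum_{k\le n}l_{nk}e_k$, where the numbers $l_{nk}$ are fixed and the orthonormal vectors $e_k$ are at our disposal. Once the rule has produced $y_n$, choose $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to $y_1-u,\dots,y_n-u$. This determines $x_n$.

The orthogonal projection $y_n'$ of $y_n$ onto $u+\operatorname{span}\{e_1,\dots,e_{N+1}\}$ then lies in $\operatorname{aff}\{x_0,\dots,x_{n-1}\}$. By Lemma 14(c),
$$\|x_n-y_n\|^2\le\kappa^2d(y_n',C_n)^2+\|y_n-y_n'\|^2\le\kappa^2d(y_n,C_n)^2.$$

(3) Combine Lemmas 6 and 14. □

**Remark 17** Theorems 11 and 16 give the exact order $N^{-\alpha(\kappa)}$ in infinite-dimensional Hilbert spaces. They also show that the uniform bound in Theorem 12(3) fails there, for every anchor rule, when $q<\pi/\arcsin(1/\kappa)$. These lower bounds concern methods that leave the constraints to the solver. A method free to compute its anchor from the cuts could compute the exact projection itself.

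### 3.5 Cutter mappings of type (Q) and mappings of Bregman type

From now on, "a restarted rule" means one built from Lemma 9 for the given space and the given $\kappa$. For a Gâteaux differentiable convex function $f$, put $D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$. The next result concerns the class of mappings proposed for study at the end of [11].

**Theorem 18** *Suppose that $E$ is superreflexive. Let $f:E\to\mathbb R$ be continuous, convex and Gâteaux differentiable, and suppose that $D_f(p,w_n)\to0$ implies $w_n\to p$. Let $C$ be closed and convex, and let $T:C\to E$ have a fixed point and satisfy $D_f(z,Tx)\le D_f(z,x)$ for all $x\in C$ and $z\in\operatorname{Fix}(T)$. Put $C_1:=C$, and let $C_{n+1}$ be any closed convex set with*
$$\operatorname{Fix}(T)\subset C_{n+1}\subset\{z\in C_n:D_f(z,Tx_n)\le D_f(z,x_n)\}.$$
*If $\{x_n\}$ satisfies (1) with a restarted rule, $\delta_0=0$, and $I-T$ is strongly closed at zero, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

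*Proof* By Theorem 10, $x_n\to p\in\bigcap_nC_n$. A continuous convex function is locally Lipschitz, so $D_f(p,x_n)\to0$. Since $p\in C_{n+1}$, we have $D_f(p,Tx_n)\to0$. Hence $Tx_n\to p$, and $Tp=p$. □

**Corollary 19** *Suppose that $E$ is smooth and uniformly convex, $C$ is closed and convex, and $T:C\to E$ is a cutter mapping of type (Q) with $I-T$ strongly closed at zero. Put $C_1:=C$ and*
$$C_{n+1}:=\{z\in C_n:\langle Tx_n-z,Jx_n-JTx_n\rangle\ge0\}.$$
*If $\{x_n\}$ satisfies (1) with a restarted rule and $\delta_0=0$, then it converges strongly to a fixed point of $T$.*

*Proof* Take $f=\|\cdot\|^2$, so that $D_f=V$. The hypotheses of Theorem 18 follow from Lemma 4 and the identity
$$V(z,x)=V(z,Tx)+V(Tx,x)+2\langle Tx-z,Jx-JTx\rangle.\qquad\square$$

### 3.6 Cutter mappings of type (R)

**Corollary 20** *Suppose that $E$ is uniformly smooth and uniformly convex, $JC$ is closed and convex, and $T:C\to E$ is a cutter mapping of type (R) with $I-T$ strongly closed at zero. Put $C_1:=C$ and*
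$$C_{n+1}:=\{z\in C_n:\langle x_n-Tx_n,JTx_n-Jz\rangle\ge0\}.$$
*Let $y_n^*$ be given by a restarted rule in $E^*$, applied to $Ju,Jx_1,\dots,Jx_{n-1}$. If $x_n\in C_n$,*
$$\|Jx_n-y_n^*\|\le\kappa\,d(y_n^*,JC_n)+\delta_n,$$
*and $\delta_0=0$, then $\{x_n\}$ converges strongly to a fixed point of $T$.*

*Proof* The mapping $T^*:=JTJ^{-1}$ on $JC$ is a cutter mapping of type (Q) with fixed point set $J\operatorname{Fix}(T)$ [11, Lemma 20]. Since $J$ is a homeomorphism for the norm topologies, $I-T^*$ is strongly closed at zero. Apply Corollary 19 to $T^*$, $\{Jx_n\}$ and $\{JC_n\}$. □

## 4 Deduced results

### 4.1 Maximal monotone operators

Let $E$ be smooth, strictly convex and superreflexive. Let $A\subset E\times E^*$ be maximal monotone with a nonempty zero set $\operatorname{Zer}(A)$, and let $\lambda>0$. The resolvent $P_\lambda:=(I+\lambda J^{-1}A)^{-1}$ is a cutter mapping of type (P). Its fixed point set is $\operatorname{Zer}(A)$, and $I-P_\lambda$ is strongly closed at zero [11, Sect. 4]. Since $\lambda^{-1}J(x-P_\lambda x)\in AP_\lambda x$, Theorems 11 and 12 give the following.

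**Corollary 21** *Suppose that $\{x_n\}$ satisfies (1) and (2) with $C=E$ and $T=P_\lambda$.*

(1) *With a restarted rule and $\delta_0=0$, the sequence converges strongly to a zero of $A$.*

(2) *In a Hilbert space, with the rule $\mu_\alpha$, $\alpha=\alpha(\kappa)$ and $\delta_n=0$,*
$$\min_{1\le n\le N}d(0,AP_\lambda x_n)\le\frac{11\,d(u,\operatorname{Zer}(A))}{\alpha\lambda N^\alpha}.$$

### 4.2 Convex minimization with a known optimal value

**Corollary 22** *Suppose that $E$ is superreflexive and that $f:E\to\mathbb R$ is convex and $L$-Lipschitz. Suppose that $f$ attains its minimum $f_*$ on a closed convex set $C$. Put $C_1:=C$, choose $g_n\in\partial f(x_n)$, and put*
$$C_{n+1}:=\{z\in C_n:f(x_n)+\langle z-x_n,g_n\rangle\le f_*\}.$$
*If $\{x_n\}$ satisfies (1) with a restarted rule and $\delta_n=0$, then it converges strongly to a minimizer of $f$ on $C$. Moreover, $\sum_n(f(x_n)-f_*)^q<\infty$ for every $q$ allowed in Theorem 10(2).*

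*Proof* Every minimizer lies in every $C_n$, and $0\le f(x_n)-f_*\le L\|x_{n+1}-x_n\|$. Apply Theorem 10. □

The given norm need not be smooth or strictly convex here. An equivalent uniformly convex norm affects only the choice of $N$, and the method never evaluates it.

### 4.3 Bases of Euclidean spaces

Lemma 7 has a linear consequence.

**Corollary 23** *Suppose that $\xi_1,\dots,\xi_N$ are $\kappa$-basic in a Hilbert space, and let $\gamma:=\frac2\pi\arccos\frac1\kappa$. For all real $b_k$ and all signs $\epsilon_k$,*
$$\Bigl\|\sum_k\epsilon_kb_k\xi_k\Bigr\|\le\frac{56}{\alpha(\kappa)^2}\,N^\gamma\,\Bigl\|\sum_kb_k\xi_k\Bigr\|.$$
*For each $\kappa$, the order $N^\gamma$ is best possible.*

*Proof* Note that $\gamma=1-2\alpha(\kappa)$, and put $D:=56\alpha(\kappa)^{-2}N^\gamma$. By (3), the partial sums of $\sum b_k\xi_k$ form a chain for every averaging rule, with the full sum as target. Lemma 7 gives $\sum\|b_k\xi_k\|^2\le D\|\sum b_k\xi_k\|^2$.

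The dual basis $\{\xi_k^*\}$ of the span is also $\kappa$-basic, and $\|\xi_k\|\,\|\xi_k^*\|\ge1$. For a unit vector $v=\sum c_k\xi_k^*$, the Cauchy–Schwarz inequality gives
$$\Bigl\langle\sum\epsilon_kb_k\xi_k,v\Bigr\rangle\le\sum\|b_k\xi_k\|\,\|c_k\xi_k^*\|\le D\Bigl\|\sum b_k\xi_k\Bigr\|.$$

For sharpness, repeat the proof of Lemma 15 with the $H^1$ function $((1-e^{it})/(1+e^{it}))^\gamma$ in place of $(1-e^{it})^\gamma$. Its modulus is $|\tan(t/2)|^\gamma$, and its argument has absolute value $\pi\gamma/2$. So the exponentials are again $\kappa$-basic, and $\|\sum\xi_k\|^2=O(N^{1-\gamma})$. Integration over $|t-\pi|\le1/N$ shows that $\|\sum(-1)^k\xi_k\|^2$ is at least a constant multiple of $N^{1+\gamma}$. □

Bounds with an exponent below $1$ go back to [20], and weighted trigonometric examples were used in [21, 24]. We make no claim of priority for this corollary.

## 5 Conclusions

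In a superreflexive space, the subproblems of the shrinking projection method need not be solved with increasing relative accuracy. Any known constant factor suffices for strong convergence under the hypotheses above, provided that the anchor is a suitable mean of the earlier iterates. In an infinite-dimensional Hilbert space, the optimal exponent for the least residual, over all anchor rules, is $\frac1\pi\arcsin\frac1\kappa$.

The exact order is attained by the binomial rule, for which we do not claim convergence of the iterates. The restarted rule converges and attains every smaller exponent, but its constants are large and have not been optimized. We do not know whether Theorem 12(3) holds in Hilbert spaces at $q=\pi/\arcsin(1/\kappa)$ when $\kappa>1$, or what the exact exponent is in $L_p$ for $p\ne2$.
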